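# One Greedy Pass: A Short Proof for Private Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Brown, Hayase, Hopkins, Kong, Liu, Oh, Perdomo, and Smith (2024). It states that least squares can be solved with differential privacy, in essentially the nonprivate running time, from a number of samples that is linear in the dimension and free of the condition number. We replace the two outlier filters in their algorithm by one greedy pass, and show that this pass exactly minimizes a potential that charges for each deleted point. Stability follows in a few lines. The argument also improves the term $d\log^2(1/\delta)/\varepsilon^2$ in their sample complexity to $d\log(1/\delta)/\varepsilon$.

## 1 Introduction

We give an elementary analysis of a fast, sample-efficient private algorithm for ordinary least squares (OLS). The input is a matrix $X\in\mathbb R^{n\times d}$ with rows $x_i$ and a vector $y\in\mathbb R^n$. The goal is to approximate
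$$\beta_{\rm ols}=(X^\top X)^{-1}X^\top y$$
while revealing little about any one observation $(x_i,y_i)$.

Each of the older approaches to this problem gives something up. Perturbing $X^\top X$ and $X^\top y$ takes about $d^{3/2}$ samples (Wang, 2018). Private gradient descent pays a polynomial in the condition number (Varshney et al., 2022). The estimator of Liu et al. (2022) takes exponential time.

Brown et al. (2024), henceforth BHH+, avoided all three costs with an algorithm called ISSP. It first downweights points of high leverage, using a filter of Brown, Hopkins, and Smith (2023), henceforth BHS. A second filter then downweights points with large residuals. After a private test, ISSP releases the weighted OLS solution plus Gaussian noise. Most of their proof goes into showing that the second filter is stable when run on the output of the first.

We keep the form of the test and the release, and change how the weights are computed. Thus we prove every guarantee of their main theorem for a simplified version of ISSP; we do not reanalyze their original pseudocode. We use no result of BHH+ or BHS. The only outside tools are textbook facts about composition and subgaussian concentration, stated in Appendix B.

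### 1.1 Our Results

Two datasets are *adjacent* if they differ in at most one observation. For distributions $P,P'$, write $P\approx_{(\varepsilon,\delta)}P'$ if $P(T)\le e^\varepsilon P'(T)+\delta$ and $P'(T)\le e^\varepsilon P(T)+\delta$ for every event $T$.

**Definition 1** (Dwork et al., 2006). An algorithm is *$(\varepsilon,\delta)$-differentially private* if its output distributions on any two adjacent datasets satisfy $P\approx_{(\varepsilon,\delta)}P'$.

Privacy must hold on every input. Accuracy is promised on inputs without outliers.

**Definition 2** (Goodness, BHH+). A dataset is *$(L,R)$-good* if $X^\top X$ is invertible and every $i$ has leverage $x_i^\top(X^\top X)^{-1}x_i\le L$ and residual $|y_i-x_i^\top\beta_{\rm ols}|\le R$.

On such inputs, Algorithm 1 below returns OLS plus Gaussian noise.

**Claim 3.** *Let $k=\Theta(\log(1/\delta)/\varepsilon)$ and $c^2=\Theta(LR^2\log(1/\delta)/\varepsilon^2)$ be as in Algorithm 1. If $(X,y)$ is $(L,R)$-good and $L\le 1/(36k)$, then the output has distribution $\mathcal N(\beta_{\rm ols},c^2(X^\top X)^{-1})$.*

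The corresponding claim of BHH+ requires $L=O(1/k^2)$. This difference accounts for the improved third term below.

**Theorem 4** (Main Theorem). *Let $\varepsilon,\eta\in(0,1)$, $\delta\in(0,1/2]$, and $n,d\in\mathbb N$.*

1. *For all thresholds $L,R>0$, Algorithm 1 is $(\varepsilon,\delta)$-differentially private.*

2. *Let the $x_i$ be i.i.d. and subgaussian, with mean $0$ and covariance $\Sigma\succ0$. Let $y_i=x_i^\top\beta^*+z_i$, where the $z_i$ are i.i.d., independent of $X$, and subgaussian, with mean $0$ and variance $\sigma^2$. Take $L=\widetilde\Theta(d/n)$ and $R=\widetilde\Theta(\sigma)$. For any $\alpha>0$, if*
$$n=\widetilde\Omega\left(\frac d{\alpha^2}+\frac{d\sqrt{\log(1/\delta)}}{\alpha\varepsilon}+\frac{d\log(1/\delta)}{\varepsilon}\right),$$
*then with probability at least $1-\eta$ the algorithm returns $\tilde\beta$ with $\|\tilde\beta-\beta^*\|_\Sigma\le\sigma\alpha$.*

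3. *The algorithm can be run using one product $X^\top X$, one inversion of a $d\times d$ positive definite matrix, one product of $X$ with a $d\times d$ matrix, and $O(nd\log(1/\delta)/\varepsilon)$ further operations.*

The tildes hide polynomials in $\log(3n/\eta)$ and the subgaussian parameters. Lemma 12 makes them explicit. Up to absolute constants, its thresholds and error bound are those of the main accuracy lemma of BHH+, and its condition on $n$ is weaker.

> **Algorithm 1: Simplified ISSP**
>
> **Input:** dataset $(X,y)$; privacy parameters $\varepsilon,\delta$; thresholds $L,R$.
>
> 1. Set $\lambda=\log(6/\delta)$, $\;k=\lceil12\lambda/\varepsilon\rceil$, and $c=1400R\sqrt{L\lambda}/\varepsilon$. If $L>1/(36k)$, return FAIL.
> 2. Compute $(\mathrm{SCORE},w)\leftarrow\mathtt{StablePeeling}(X,y,L,R,k)$ (Algorithm 2).
> 3. Draw $\zeta$ from the centered Laplace distribution with scale $1/(2\lambda)$, and clip it to $[-\frac12,\frac12]$. If $\mathrm{SCORE}+\zeta>\frac32$, return FAIL.
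> 4. With $W=\operatorname{diag}(w)$, return $\tilde\beta\sim\mathcal N\big((X^\top WX)^{-1}X^\top Wy,\;c^2(X^\top WX)^{-1}\big)$.

Section 2 analyzes the greedy pass and contains the key step, Claim 6. Section 3 deduces that the score and weights are stable. The three parts of Theorem 4 are then Lemmas 11, 12, and 13, in Sections 4, 5, and 6.

### 1.2 Optimality

BHH+ collect a lower bound of order $d/\alpha^2+d/(\alpha\varepsilon)+\log(1/\delta)/\varepsilon$ for small $\delta$. Its private terms are due to Cai et al. (2023) and Karwa and Vadhan (2018). Apart from hidden factors, Theorem 4 exceeds this by $\sqrt{\log(1/\delta)}$ in the second term and by $d$ in the third. It matches the bound that BHS obtained for mean estimation.

### 1.3 Techniques

**The obstacle.** Deleting a point can only raise the leverages of the others. Because of this monotonicity, greedy deletion finds the unique largest subset with bounded leverage. Residuals can move in either direction, so this reasoning does not apply to them. BHH+ instead compare runs on adjacent datasets at thresholds a factor $\exp(O(kL))$ apart. Over $2k$ thresholds, the losses compound to $\exp(O(k^2L))$.

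**Charging for deletions.** For $A\subseteq[n]$, let $Q(A)$ be the least $q$ for which the observations in $A$ are $(qL,qR)$-good, and consider
$$\Phi(A)=Q(A)+\frac{n-|A|}{k}.$$
Deleting a point from a good set moves $Q$ by $O(L)$. When $kL$ is small, the charge $1/k$ outweighs this movement and restores the monotonicity we need. We show that every set of small potential is contained in a set that the greedy pass visits and whose potential is no larger.

We then weight each point according to the least potential of a visited set containing it. By the above, this is in effect a minimum over *all* sets containing the point. Such a minimum is plainly stable: to pass to an adjacent dataset, drop the changed observation from the minimizer. We never have to follow two greedy runs side by side.

**Sources of the ideas.** The outline of testing and then adding noise shaped by the data is due to Brown et al. (2021), building on propose-test-release (Dwork and Lei, 2009). BHS and Duchi et al. (2023) made it efficient. Our weights are a continuous form of the averaging over thresholds in BHS. The test statistics of BHS and BHH+ already add a threshold level to a count of deletions.

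From BHH+ we take greedy deletion by residual, estimates of the kind in Claim 5, and the idea of examining the moment when the worst point belongs to a good subset. Sections 5 and 6 also follow their approach. What is new is the exact optimality of one pass for leverages and residuals together, and the use of the potential to define the weights.

### 1.4 Notation

Logarithms are natural, $\|v\|$ is the Euclidean norm, and $\|v\|_S=\|S^{1/2}v\|$. For $w\in[0,1]^n$, let $S_w=\sum_iw_ix_ix_i^\top$. When $S_w$ is invertible, let
$$\beta_w=S_w^{-1}\sum_iw_iy_ix_i,\qquad h_i(w)=x_i^\top S_w^{-1}x_i,\qquad e_i(w)=y_i-x_i^\top\beta_w.$$
We call $w$ *$(\ell,r)$-good* if $S_w$ is invertible and $h_i(w)\le\ell$ and $|e_i(w)|\le r$ for all $i\in\operatorname{supp}(w)$. We identify a set with its indicator vector.

When comparing adjacent datasets, we write $i^*$ for the index where they may differ, and put primes on quantities computed from the second one.

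## 2 Analysis of Greedy Peeling

In Sections 2 and 3 we assume that Algorithm 1 gets past its first step, so
$$kL\le\tfrac1{36}.$$
For a set $A\subseteq[n]$ with $S_A$ invertible, define
$$s_i(A)=\max\left\{\frac{h_i(A)}L,\frac{|e_i(A)|}R\right\},\qquad Q(A)=\max_{i\in A}s_i(A),\qquad\Phi(A)=Q(A)+\frac{n-|A|}k.$$
Put $\Phi(A)=\infty$ if $S_A$ is singular. A set with $\Phi(A)\le t<\infty$ is therefore nonempty, is $(tL,tR)$-good, and omits at most $tk$ indices.

> **Algorithm 2: $\mathtt{StablePeeling}$**
>
> **Input:** dataset $(X,y)$; thresholds $L,R$; integer $k$.
>
> 1. Start from $A=[n]$. While $S_A$ is invertible and $n-|A|<3k$, delete one index from $A$, taking the smallest eligible index:
>    - (a) if some $i\in A$ has $h_i(A)>3L$, delete such an $i$;
>    - (b) otherwise, delete an $i\in A$ that maximizes $s_i(A)$.
>
>    Let $\mathcal C$ be the chain of all sets visited, including the first and the last.
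> 2. For each $i\in[n]$, set $\tau_i=\min\big(\{3\}\cup\{\Phi(A):i\in A\in\mathcal C\}\big)$.
> 3. Return $\mathrm{SCORE}=\min_i\tau_i$ and the weights $w_i=\min\{1,3-\tau_i\}$.

### 2.1 Removing Weight from a Regression

The privacy proof needs only one fact about least squares.

**Claim 5** (Removing Weight). *Let $w$ be $(\ell,r)$-good. Let $0\le u\le w$ entrywise, with $\|w-u\|_1\le m$ and $m\ell\le\frac12$. Then $S_u$ is invertible, and for all $i\in\operatorname{supp}(w)$,*
$$0\le h_i(u)-h_i(w)\le2m\ell^2,\qquad|e_i(u)-e_i(w)|\le2m\ell r.\tag{1}$$
*Moreover,*
$$\operatorname{tr}\big(S_u^{-1}(S_w-S_u)\big)\le2m\ell,\qquad\|\beta_u-\beta_w\|_{S_u}\le mr\sqrt{2\ell}.\tag{2}$$

*Proof.* For $i\in\operatorname{supp}(w)$, Cauchy–Schwarz gives $x_ix_i^\top\preceq\ell S_w$. Hence $(1-m\ell)S_w\preceq S_u\preceq S_w$. So $S_u$ is invertible, and
$$h_i(w)\le h_i(u)\le(1+2m\ell)h_i(w)\le2\ell.$$
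This proves the leverage bound. It also bounds the trace, which equals $\sum_i(w_i-u_i)h_i(u)$.

The normal equations say $\sum_iw_ie_i(w)x_i=0$, so
$$S_u(\beta_u-\beta_w)=\sum_iu_ie_i(w)x_i=\sum_i(u_i-w_i)e_i(w)x_i.$$
Multiply by $S_u^{-1/2}$ and use $\|S_u^{-1/2}x_i\|\le\sqrt{2\ell}$ to get $\|\beta_u-\beta_w\|_{S_u}\le mr\sqrt{2\ell}$. Finally,
$$|e_i(u)-e_i(w)|=|x_i^\top(\beta_u-\beta_w)|\le\sqrt{2\ell}\cdot mr\sqrt{2\ell}.\qquad\blacksquare$$

### 2.2 Optimality of the Chain

**Claim 6** (Peeling is Optimal). *For every $G\subseteq[n]$ with $\Phi(G)\le3$, there is a set $A\in\mathcal C$ with $G\subseteq A$ and $\Phi(A)\le\Phi(G)$.*

*Proof.* Let $A$ be the last set in the chain that contains $G$, and let $m=|A\setminus G|\le3k$. We may assume $m\ge1$. Then $S_A\succeq S_G\succ0$ and $n-|A|<3k$, so the algorithm deletes some index $i$ from $A$. By the choice of $A$, this index lies in $G$.

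Since $h_i(A)\le h_i(G)\le3L$, the deletion used rule (b). So all leverages in $A$ are at most $3L$, and $s_i(A)=Q(A)$. Writing $q=Q(A)$, we see that $A$ is $(3L,qR)$-good.

As $3Lm\le\frac14$, Claim 5 applies to the removal of $A\setminus G$. This removal does not lower $h_i$, and it changes $e_i$ by at most $6mLqR$. Therefore
$$Q(G)\ge s_i(G)\ge q-6mLq.$$
Since $6mL\le\frac12$, this gives $q\le2Q(G)\le6$. Substituting back,
$$q\le Q(G)+36mL\le Q(G)+\frac mk.$$
Adding $(n-|A|)/k$ to both sides yields $\Phi(A)\le\Phi(G)$. $\blacksquare$

## 3 Analysis of the Score and Weights

**Claim 7** (Low Sensitivity). *On adjacent datasets, $|\tau_i-\tau_i'|\le2/k$ for every $i\ne i^*$, and $|\mathrm{SCORE}-\mathrm{SCORE}'|\le2/k$.*

*Proof.* By symmetry, it suffices to show that each primed quantity exceeds the unprimed one by at most $2/k$. All of them are at most $3$, so we may assume the unprimed one is at most $3-2/k$. It then equals $\Phi(A)$ for some set $A$, which contains $i$ in the case of $\tau_i$.

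Let $G=A\setminus\{i^*\}$. The set $A$ is $(3L,3R)$-good, so Claim 5 with $m=1$ gives $Q(G)\le Q(A)+18L\le Q(A)+1/k$. The two datasets agree on $G$, and hence
$$\Phi'(G)=\Phi(G)\le\Phi(A)+2/k\le3.$$
Claim 6, applied to the second dataset, gives $A'\in\mathcal C'$ with $G\subseteq A'$ and $\Phi'(A')\le\Phi(A)+2/k$. This bounds $\mathrm{SCORE}'$, and it bounds $\tau_i'$ for every $i\in G$. $\blacksquare$

**Claim 8** (Good and Stable Weights). *If $\mathrm{SCORE}\le2$, then $w$ is $(4L,4R)$-good and has at most $2k$ entries below $1$.*

*Suppose that also $\mathrm{SCORE}'\le2$ on an adjacent dataset. Define $u_{i^*}=0$ and $u_i=\min\{w_i,w_i'\}$ for $i\ne i^*$. Then $\|w-u\|_1\le5$ and $\|w'-u\|_1\le5$.*

*Proof.* Some set in $\mathcal C$ has potential at most $2$. It omits at most $2k$ indices, and all of its members get weight $1$.

The support of $w$ is the union of the sets in $\mathcal C$ with potential below $3$. These sets are nested, so the support is one of them and is $(3L,3R)$-good. We obtain $w$ from it by removing weight at most $m=2k$. With $\ell=3L$ we have $2m\ell\le\frac13$, so (1) shows that $w$ is $(4L,4R)$-good.

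For $i\ne i^*$, Claim 7 gives $w_i-u_i\le|\tau_i-\tau_i'|\le2/k$. Also $w_i=u_i$ unless $w_i'<1$, which happens for at most $2k$ indices. Counting $i^*$ separately, $\|w-u\|_1\le1+2k\cdot2/k=5$. The bound for $w'$ is symmetric. $\blacksquare$

## 4 Privacy Analysis of Algorithm 1

We need two routine statements, one about the test and one about Gaussians. Versions of both appear in BHS. We include proofs.

**Claim 9** (The Test). *Step 3 of Algorithm 1 always passes if $\mathrm{SCORE}\le1$ and always fails if $\mathrm{SCORE}>2$. Its outcome is $(\varepsilon/2,\delta/2)$-differentially private.*

*Proof.* The first sentence holds because $|\zeta|\le\frac12$. By Claim 7, the score has sensitivity $2/k$. Without clipping, moving to an adjacent dataset would thus change the density of $\mathrm{SCORE}+\zeta$ by a factor of at most $e^{4\lambda/k}\le e^{\varepsilon/2}$. Clipping alters $\zeta$ with probability $e^{-\lambda}$, which costs an additive $(1+e^{\varepsilon/2})e^{-\lambda}\le\delta/2$. $\blacksquare$

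**Claim 10** (Nearby Gaussians). *Let $\gamma=\varepsilon/(10\lambda)$ and $\Delta=\varepsilon/(12\sqrt\lambda)$. If $M,M'\succeq0$ have trace at most $\gamma$ and $\|\mu-\mu'\|\le\Delta$, then*
$$\mathcal N\big(\mu,(I+M)^{-1}\big)\approx_{(\varepsilon/2,\,\delta/2)}\mathcal N\big(\mu',(I+M')^{-1}\big).$$

*Proof.* Call the densities $p$ and $p'$. Let $v=\mu-\mu'$ and $\xi\sim\mathcal N(0,(I+M)^{-1})$. Using $\log\det(I+M)\le\gamma$ and $I\preceq I+M'\preceq2I$,
$$\begin{aligned}\log\frac{p(\mu+\xi)}{p'(\mu+\xi)}&=\frac12\log\frac{\det(I+M)}{\det(I+M')}+\frac12\|v+\xi\|_{I+M'}^2-\frac12\|\xi\|_{I+M}^2\\&\le\frac\gamma2+\Delta^2+v^\top(I+M')\xi+\frac12\xi^\top M'\xi.\end{aligned}$$

The linear term is a centered Gaussian with standard deviation at most $2\Delta$. It exceeds $2\Delta\sqrt{2\lambda}$ with probability at most $e^{-\lambda}$.

The form $\xi^\top M'\xi$ is distributed as $\sum_ja_jg_j^2$ for independent standard Gaussians $g_j$, where $a_j\ge0$ and $\sum_ja_j=\operatorname{tr}(M'(I+M)^{-1})\le\gamma$. Thus
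$$\mathbb E\exp\Big(\frac{\xi^\top M'\xi}{4\gamma}\Big)=\prod_j\Big(1-\frac{a_j}{2\gamma}\Big)^{-1/2}\le\Big(1-\sum_j\frac{a_j}{2\gamma}\Big)^{-1/2}\le\sqrt2.$$
By Markov's inequality, the form exceeds $4\gamma\lambda$ with probability at most $\sqrt2e^{-\lambda}$.

Since $\lambda\ge1$, outside an event of probability at most $3e^{-\lambda}=\delta/2$ the log-ratio is at most
$$\frac\gamma2+\Delta^2+2\Delta\sqrt{2\lambda}+2\gamma\lambda\le\varepsilon\Big(\frac1{20}+\frac1{144}+\frac{\sqrt2}6+\frac15\Big)<\frac\varepsilon2.$$
This gives one of the two required inequalities. The other is symmetric. $\blacksquare$

**Lemma 11** (Privacy). *For all $L,R>0$, Algorithm 1 is $(\varepsilon,\delta)$-differentially private.*

*Proof.* Step 1 does not depend on the data, so assume it passes. Fix adjacent datasets. If either score exceeds $2$, that run always fails. By Claim 9, the other run then fails with probability at least $1-\delta/2$, and we are done.

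Otherwise, take $u$ from Claim 8. Because $u_{i^*}=0$, both datasets give the same $S_u$ and $\beta_u$. Apply Claim 5 to $(w,u)$ and to $(w',u)$, with $\ell=4L$, $r=4R$, and $m=5$. This is allowed because $k\ge12$ implies $20L\le\frac12$. By (2), the positive semidefinite matrices
$$M=S_u^{-1/2}(S_w-S_u)S_u^{-1/2},\qquad M'=S_u^{-1/2}(S'_{w'}-S_u)S_u^{-1/2}$$
have trace at most $40L\le\varepsilon/(10\lambda)$. By (2) and the triangle inequality through $\beta_u$,
$$\frac{\|\beta_w-\beta'_{w'}\|_{S_u}}c\le\frac{40R\sqrt{8L}}c\le\frac\varepsilon{12\sqrt\lambda}.$$

The invertible map $b\mapsto S_u^{1/2}b/c$ therefore takes the two Gaussians of Step 4 to a pair covered by Claim 10. Hence
$$\mathcal N\big(\beta_w,c^2S_w^{-1}\big)\approx_{(\varepsilon/2,\,\delta/2)}\mathcal N\big(\beta'_{w'},c^2(S'_{w'})^{-1}\big).$$
The output is a fixed function of the test outcome and an independent draw from this Gaussian. Claim 9 and composition (Fact 14) finish the proof. $\blacksquare$

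## 5 Utility Analysis of Algorithm 1

*Proof of Claim 3.* On $(L,R)$-good data, $\Phi([n])\le1$. So every $\tau_i$ is at most $1$, every weight is $1$, and the test passes. $\blacksquare$

It remains to check that subgaussian data are good and to add up the errors.

**Lemma 12** (Accuracy). *There are absolute constants $C_1,C_2$ for which the following holds. In the model of Theorem 4, let $K_x$ and $K_z$ be the subgaussian parameters of $x_i$ and $z_i$. Put*
$$\rho=\log(3n/\eta),\qquad L=C_1K_x^2\,\frac{d+\rho}n,\qquad R=C_1K_z\sigma\sqrt\rho.$$
*Suppose that $n\ge C_2K_x^4(d+\log(1/\eta))$ and $n\ge C_2K_x^2(d+\rho)\log(1/\delta)/\varepsilon$. Then with probability at least $1-\eta$, Algorithm 1 returns $\tilde\beta$ with*
$$\|\tilde\beta-\beta^*\|_\Sigma=O\left(K_z\sigma\sqrt{\frac{d+\log(1/\eta)}n}+K_xK_z\sigma\,\frac{(d+\rho)\sqrt{\rho\log(1/\delta)}}{\varepsilon n}\right).$$

*Proof.* Let $S=X^\top X$ and $D=d+\log(1/\eta)$, and let $g\sim\mathcal N(0,I_d)$ be independent of the data. Each of the following five bounds fails with probability at most $\eta/5$. For (iii) and (iv), we condition on any $X$ satisfying (i).

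- (i) $S\succeq n\Sigma/2$, by Fact 15(a).
- (ii) $\max_i\|\Sigma^{-1/2}x_i\|^2=O(K_x^2(d+\rho))$, by Fact 15(b) and a union bound.
- (iii) Every OLS residual has magnitude $O(K_z\sigma\sqrt\rho)$. Indeed, the residual vector is $(I-XS^{-1}X^\top)z$, and the rows of an orthogonal projection have norm at most $1$. Apply Fact 15(c) to each row and take a union bound.
- (iv) $\|\beta_{\rm ols}-\beta^*\|_S=\|S^{-1/2}X^\top z\|=O(K_z\sigma\sqrt D)$, by Fact 15(c), since $S^{-1/2}X^\top$ has orthonormal rows.
- (v) $\|g\|=O(\sqrt D)$, by Fact 15(b).

For large enough $C_1$, bounds (i)–(iii) make the dataset $(L,R)$-good. For large enough $C_2$, the second condition on $n$ gives $L\le1/(36k)$. By Claim 3, we may then write $\tilde\beta=\beta_{\rm ols}+cS^{-1/2}g$. By (i), (iv), and (v),
$$\|\tilde\beta-\beta^*\|_\Sigma\le\sqrt{2/n}\,\big(\|\beta_{\rm ols}-\beta^*\|_S+c\|g\|\big)=O\big((K_z\sigma+c)\sqrt{D/n}\big).$$
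Substitute the value of $c$ and use $D\le d+\rho$. $\blacksquare$

Requiring each error term to be at most $\sigma\alpha/2$ gives the first two terms of the sample size in Theorem 4. The lemma's conditions on $n$ give the third.

## 6 Running-Time Analysis of Algorithm 1

We count real arithmetic operations and scalar random draws, ignoring bit complexity as BHH+ do.

**Lemma 13** (Running Time). *Algorithm 1 can be implemented within the bounds of part 3 of Theorem 4.*

*Proof.* Form $S=X^\top X$ and invert it. If $n<d$ or $S$ is singular, then $\mathrm{SCORE}=3$ and we return FAIL. Otherwise form $XS^{-1}$, from which all leverages follow in $O(nd)$ operations.

We maintain the inverse and the leverages as weights decrease. Suppose the weight of point $j$ drops by $a$, and let $b=S^{-1}x_j$ for the current matrix $S$. The new matrix is invertible exactly when $ah_j<1$. In that case the Sherman–Morrison formula gives
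$$S^{-1}\leftarrow S^{-1}+\frac{a\,bb^\top}{1-ah_j},\qquad h_i\leftarrow h_i+\frac{a\,(x_i^\top b)^2}{1-ah_j},$$
with the old values on the right. The new coefficients and residuals take three matrix-vector products. So one update, including the new value of $\Phi$, costs $O(nd)$.

The chain takes at most $3k$ updates, and the $\tau_i$ take $O(nk)$ more operations. If the test passes, Claim 8 shows that at most $2k$ updates lead from the all-ones vector to $w$. Each intermediate matrix dominates $S_w$ and so is invertible.

Finally, draw $g\sim\mathcal N(0,I_n)$ and output
$$S_w^{-1}X^\top\big(Wy+cW^{1/2}g\big).$$
This costs $O(nd)$ and has distribution $\mathcal N(\beta_w,c^2S_w^{-1})$. The total overhead is $O(knd)=O(nd\log(1/\delta)/\varepsilon)$. $\blacksquare$

## Appendix A Additional Related Work

**Private linear regression.** Two later works already avoid the $1/\varepsilon^2$ term of BHH+ in polynomial time. Anderson et al. (2025) use sum-of-squares methods for Gaussian covariates. They also obtain robustness and pure privacy, but their sample complexity has a $d^2/\alpha^2$ term. Rubinstein et al. (2026) give a general reduction from down-sensitivity to privacy, with sample complexity
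$$\widetilde O\left(\frac d{\alpha^2}+\frac{d\log(1/\delta)}{\alpha\varepsilon}+\frac{d\log(1/\delta)}\varepsilon\right)+o(d)$$
for regression. The middle term has $\log(1/\delta)$ where BHH+ and Theorem 4 have its square root. Neither of these stated bounds implies the theorem of BHH+.

**Greedy peeling.** Claim 6 follows the pattern of the classical proof that repeatedly deleting a vertex of minimum degree finds the cores of a graph (Matula and Beck, 1983). The $\tau_i$ play the role of core numbers. Eppstein (2025) treats such arguments for general monotone bottleneck problems. Adding a multiple of the set size to make a Lipschitz set function monotone is also a known device, used in privacy by Linder et al. (2025). Our function $Q$ is not Lipschitz on arbitrary sets. Rule (a) handles this by ensuring that residuals are consulted only when all leverages are small.

## Appendix B Preliminaries

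**Fact 14** (Composition and post-processing; Dwork and Roth, 2014, Theorem 3.16 and Proposition 2.1). *If $P_1\approx_{(\varepsilon_1,\delta_1)}P_1'$ and $P_2\approx_{(\varepsilon_2,\delta_2)}P_2'$, then*
$$P_1\times P_2\approx_{(\varepsilon_1+\varepsilon_2,\,\delta_1+\delta_2)}P_1'\times P_2'.$$
*Applying the same measurable map to both sides preserves this relation.*

For a real random variable $Z$, let $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb E\,e^{Z^2/t^2}\le2\}$. A centered random vector $x$ with covariance $\Sigma$ is *subgaussian with parameter $K\ge1$* if $\|v^\top x\|_{\psi_2}\le K\|v\|_\Sigma$ for all $v$.

**Fact 15** (Subgaussian concentration; Vershynin, 2018). *There is an absolute constant $C$ such that, for every $\eta\in(0,1)$, each of the following conclusions holds with probability at least $1-\eta$.*

- *(a) If $x_1,\dots,x_n\in\mathbb R^d$ are i.i.d., centered, and subgaussian with parameter $K$ and covariance $\Sigma$, and $n\ge CK^4(d+\log(1/\eta))$, then $\sum_ix_ix_i^\top\succeq n\Sigma/2$.*
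- *(b) If $\xi\in\mathbb R^m$ satisfies $\|v^\top\xi\|_{\psi_2}\le K$ for all unit vectors $v$, then $\|\xi\|^2\le CK^2(m+\log(1/\eta))$.*
- *(c) If $z\in\mathbb R^n$ has independent centered entries with $\|z_i\|_{\psi_2}\le K$, and $B\in\mathbb R^{m\times n}$ is fixed with operator norm at most $1$, then $\|Bz\|^2\le CK^2(m+\log(1/\eta))$.*

Part (a) follows from Theorem 4.6.1 of that book. Part (b) is a union bound over a $\frac12$-net of the unit sphere with at most $5^m$ points (Corollary 4.2.13). Part (c) follows from (b) and the bound on sums of independent subgaussian variables (Proposition 2.6.1).
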